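\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Sets}{\mathcal S}
\newcommand{\Trees}{\mathcal T}
\newcommand{\Proofs}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rc}{rc}
\DeclareMathOperator{\Ex}{\mathbb E}

\begin{document}
\title{On the Combinatorial Lower Bound for Spanning Tree Polytopes of Sparse Graphs: The Worst-Case Exponent is $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  For the Spanning Tree polytope of a complete graph, the rectangle covering number exceeds the dimension by at most a logarithmic factor (Khoshkhah and Theis, 2017). We ask whether this is a property of spanning trees or of complete graphs. For connected graphs with $m$ edges, earlier results place the largest possible rectangle covering number between $\Omega(m\log m)$ and $O(m^2)$.

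  We show that it is $m^{3/2}$, up to polylogarithmic factors. Every connected graph with $m$ edges admits a nondeterministic protocol with $O((m\log m)^{3/2})$ certificates, and there are graphs of maximum degree~$3$ for which even the fractional covering number is $\Omega(m^{3/2}/\log^{13}m)$. The exponent $3/2$ is attained by every family of bounded-degree expanders.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $G=(V,E)$ be a connected simple graph with $n$ nodes and $m$ edges. Its Spanning Tree polytope $P_G\subset\mathbb R^E$ is the convex hull of the characteristic vectors of its spanning trees. Write $\Trees$ for the set of these trees, and
\[
  \Sets:=\bigl\{S\subsetneq V \bigm| \abs S>1,\ G[S]\text{ connected}\bigr\}.
\]
By a theorem of Edmonds~\cite{Edmonds}, $P_G$ is described by
\begin{subequations}
\begin{align}
  \sum_{e\in E}x_e&=n-1\\
  \sum_{e\in E,\ e\subseteq S}x_e&\le \abs S-1 &&\forall S\in\Sets \label{eq:sub}\\
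  x_e&\ge0 &&\forall e\in E. \label{eq:nng}
\end{align}
\end{subequations}
The \textit{extension complexity} of $P_G$ is the least number of facets of a polytope which projects onto it. It is $O(nm)$ for all graphs~\cite{Wong,Martin}, $O(n)$ for planar graphs~\cite{Williams}, and $O(n^{3/2})$ in every proper minor-closed class~\cite{AFHJW}.

The combinatorial lower bound for the extension complexity uses only the pattern of tight and slack inequalities. For~\eqref{eq:sub}, this pattern is the boolean function
\[
  f_G\colon\Sets\times\Trees\to\{0,1\},\qquad
  f_G(S,T)=\begin{cases}1,&\text{if the induced forest $T[S]$ is disconnected;}\\ 0,&\text{otherwise.}\end{cases}
\]
The \textit{rectangle covering number} $\rc(G)$ is the least number of product sets whose union is $f_G^{-1}(1)$, and $\log_2\rc(G)$ is the nondeterministic communication complexity of~$f_G$. We write $\rc^*(G)\le\rc(G)$ for the fractional covering number. Both are lower bounds for the extension complexity~\cite{Yannakakis,FKPT}.

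For complete graphs these bounds are now understood. After work on fractional covers~\cite{Weltge} and on fooling sets~\cite{KTfool}, Khoshkhah and Theis~\cite{KT} proved $\rc(K_n)=O(n^2\log n)$, which is within a logarithmic factor of the dimension. Pelleriti and Pokutta~\cite{PP} recently showed that $\rc^*(K_n)=\Omega(n^2\log n)$. By an argument which goes beyond the support of the slack matrix, they also showed that the extension complexity of $P_{K_n}$ is $\Omega(n^3/\log^7n)$. Through clique minors, they obtained graphs of maximum degree~$3$ with extension complexity $\Omega(m^{3/2}/\log^7m)$.

We ask whether the phenomenon found in~\cite{KT} persists in other graphs: \textsl{is $\rc(G)$ always at most $m$ times a polylogarithmic factor?} We are not aware of earlier work on this question. A positive answer would have a precedent, since the hyperplane separation bound for the standard slack matrix is $O(m)$ for every graph~\cite{Brugger}. On the other hand, the certificates of~\cite{KT} name two arbitrary nodes, so they gain nothing from sparsity. The results above leave the maximum of $\rc(G)$ over graphs with $m$ edges anywhere between $\Omega(m\log m)$ and $O(m^2)$.

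In this paper, we improve both bounds by polynomial factors, so that the exponents meet.

\begin{theorem}\label{thm:upper}
  Every connected graph $G$ with $m\ge2$ edges has $\rc(G)=O\bigl((m\log m)^{3/2}\bigr)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
  For every sufficiently large $m$, there is a connected graph $G$ with $m$ edges and maximum degree at most~$3$ such that $\rc^*(G)=\Omega\bigl(m^{3/2}/\log^{13}m\bigr)$.
\end{theorem}

Thus the worst-case nondeterministic communication complexity is $\frac32\log_2m\pm O(\log\log m)$. The worst case is also common. Call $G$ an \textit{$\alpha$-expander} if at least $\alpha\abs U$ edges leave every set $U$ of at most $n/2$ nodes.

\begin{corollary}\label{cor:exp}
  Fix $0<\alpha<1$ and $\Delta$. For $\alpha$-expanders $G$ with $n$ nodes and maximum degree at most~$\Delta$, both $\log_2\rc(G)$ and $\log_2\rc^*(G)$ are $\frac32\log_2n\pm O(\log\log n)$ as $n\to\infty$.
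\end{corollary}

As a bound on extension complexity, Theorem~\ref{thm:lower} has the same exponent as the bound for sparse graphs in~\cite{PP}, with a worse logarithmic factor. What is new is that the support of the slack matrix alone forces this exponent. By Theorem~\ref{thm:upper}, rectangle coverings cannot give a larger exponent for any family of graphs.

\paragraph{Outline.}
Section~\ref{sec:basics} collects definitions and standard reductions. We describe the protocol behind Theorem~\ref{thm:upper} in Section~\ref{sec:prot} and prove it correct in Section~\ref{sec:correct}. We describe the hard inputs behind Theorem~\ref{thm:lower} in Section~\ref{sec:dist} and prove them hard in Section~\ref{sec:hard}. Section~\ref{sec:concl} lists what remains open.

\section{Rectangles, Nonnegativity Inequalities, and Minors}\label{sec:basics}
Alice holds $S\in\Sets$ and Bob holds $T\in\Trees$. A Prover shows both of them a \textit{certificate} from a fixed set~$\Proofs$, and each of them accepts or rejects without further communication. The protocol \textit{computes $f_G$} if a certificate accepted by both exists exactly when $f_G(S,T)=1$.

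A \textit{$1$-rectangle} is a set $\cA\times\cB\subseteq\Sets\times\Trees$ on which $f_G$ equals~$1$. In a protocol computing $f_G$, the inputs on which both players accept a given certificate form a $1$-rectangle, so $\rc(G)\le\abs\Proofs$.

The number $\rc^*(G)$ is the least total weight of a nonnegative weighting of the $1$-rectangles which covers every $1$-input with weight at least~$1$. Suppose that a random experiment produces a $1$-input with probability at least $1/2$, and that it produces an element of any fixed $1$-rectangle with probability at most~$\delta$. Taking the expectation of the covering weight gives
\begin{equation}\label{eq:dual}
  \rc^*(G)\ge 1/(2\delta).
\end{equation}

\subsubsection*{Nonnegativity Inequalities}
The covering number of the facet--vertex non-incidence matrix of $P_G$ lies between $\rc(G)$ and $\rc(G)+m$, and likewise for the fractional version. For the upper estimate, spend one rectangle on each inequality~\eqref{eq:nng}. For the lower estimate, let Alice accept $S$ whenever she would accept some facet containing the face defined by~$S$. Hence our results also hold for that matrix.

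\subsubsection*{Minors}
\begin{lemma}[Folklore]\label{lem:minor}
  If the connected graph $H$ is a minor of the connected graph $G$, then $\rc(H)\le\rc(G)$ and $\rc^*(H)\le\rc^*(G)$.
\end{lemma}
\begin{proof}
  Fix branch sets in $G$, a spanning tree of each of them, and an edge of $G$ representing each edge of~$H$. Map a node set $S$ of $H$ to the union $S'$ of its branch sets. For a spanning tree $T$ of $H$, the representatives of its edges and the trees of the branch sets form a subtree of~$G$; extend it to a spanning tree~$T'$. Then $f_G(S',T')=f_H(S,T)$, so coverings and fractional coverings pull back.
\end{proof}

\section{A Protocol for Sparse Graphs}\label{sec:prot}
As in~\cite{KT}, each certificate describes two nodes $u,v$ and a set of nodes~$R$. It claims that the path in $T$ between two nodes of $S$ visits a region which $S$ avoids. The players check this as shown in Figure~\ref{fig:prot}. Our task is to find a short list of triples which always suffices.

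\begin{figure}[htbp]
  \centering
  \begin{tabular}[t]{|l|}
    \hline
    \textbf{Alice}, given $S$ and $(u,v,R)$:\\ \hline
    1.\ If $u,v\in S$ and $R\cap S=\emptyset$, \textsc{Accept}.\\
    2.\ Otherwise \textsc{Reject}.\\ \hline
  \end{tabular}
  \qquad
  \begin{tabular}[t]{|l|}
    \hline
    \textbf{Bob}, given $T$ and $(u,v,R)$:\\ \hline
    1.\ If $R$ meets the $u$--$v$ path in $T$, \textsc{Accept}.\\
    2.\ Otherwise \textsc{Reject}.\\ \hline
  \end{tabular}
  \caption{Checking a certificate}\label{fig:prot}
\end{figure}

We will prepare about $\sqrt m$ regions, each with at most about $\sqrt m$ nodes. If a suitable region avoids $S$, the Prover names it together with an edge of~$G$. Otherwise, he will find $u$ and $v$ in two neighboring regions. To keep the number of neighboring pairs small, we derive the regions from a run of radix sort.

A \textit{dart} is a pair $(v,e)$ with $v\in e\in E$. Number the darts $0,\dots,2m-1$ so that the two darts of each edge get consecutive numbers, and let $h:=\lceil\log_2(2m)\rceil$. We define $h+1$ linear orders of the darts. Order~$0$ is any order in which the darts of each node are consecutive. Order~$a$ arises from order $a-1$ by moving to the front all darts whose $a$-th least significant bit is~$0$, keeping the relative order within each of the two groups. Order~$h$ is then the numerical order. In particular, the two darts of each edge are consecutive in it.

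Let $\beta:=\lceil\sqrt{m/\log_2m}\,\rceil$. Cut each order into \textit{chunks} of $\beta$ consecutive darts, the last chunk possibly being shorter. Altogether there are $\nu:=(h+1)\lceil2m/\beta\rceil$ chunks. Two chunks are \textit{neighbors} if they are equal, or are consecutive in the same order, or belong to consecutive orders and share a dart. A chunk of order $a-1$ becomes at most two intervals of length at most $\beta$ in order~$a$, so it meets at most four chunks there. Hence there are $O(\nu)$ ordered pairs of neighbors.

For a chunk $K$, let $V(K)$ be the set of nodes of its darts. Split $V(K)$ into two nearly equal halves, and continue recursively down to singletons. Call all sets which occur, including $V(K)$, \textit{pieces}. The \textit{shells} of $u\in V(K)$ are the siblings of the pieces containing~$u$; there are at most $\lceil\log_2\beta\rceil$ of them. Shells are our version of the rounded logarithmic distances in~\cite{KT}.

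The set $\Proofs$ consists of the following triples:
\begin{enumerate}[label=(\Alph*),nosep]
\item\label{cert:A} $(u,v,V(K))$, where $uv\in E$ and $K$ is a chunk;
\item\label{cert:B} $(u,v,R)$, where $K,K'$ are neighbors, $u\in V(K)$, $v\in V(K')$, and $R$ is a shell of $u$ in~$V(K)$.
\end{enumerate}
Since $\beta^2\lceil\log_2\beta\rceil=O(m)$, we have
\[
  \abs\Proofs=O\bigl(m\nu+\nu\beta^2\lceil\log_2\beta\rceil\bigr)=O(m\nu)=O\bigl((m\log m)^{3/2}\bigr).
\]

\section{Proof of Correctness}\label{sec:correct}
If both players accept $(u,v,R)$, then the path in $T$ between the nodes $u,v\in S$ leaves $S$, so $f_G(S,T)=1$. It remains to prove the converse.

\begin{lemma}
  If $f_G(S,T)=1$, then Alice and Bob both accept some certificate in~$\Proofs$.
\end{lemma}
\begin{proof}
  As $G[S]$ is connected, some edge $uv$ of $G[S]$ joins two components of $T[S]$. The $u$--$v$ path in $T$ has a subpath $t_0,\dots,t_\ell$, $\ell\ge2$, whose ends are in $S$ and whose inner nodes are not.

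  We trace this subpath through the orders. Start at the dart $(t_0,t_0t_1)$ in order~$0$ and follow it through the orders up to order~$h$. Step to the adjacent dart $(t_1,t_0t_1)$ and follow that back to order~$0$. There, walk through consecutive darts of $t_1$ to $(t_1,t_1t_2)$. Repeat until $t_\ell$ is reached. At every step, record the current chunk and the node of the current dart, keeping only the last record for $t_0$ and the first for~$t_\ell$. We obtain chunks $K_0,\dots,K_q$, $q\ge2$, with consecutive ones being neighbors, and indices
  \[
    0=i_0<i_1\le\dots\le i_{q-1}<i_q=\ell\qquad\text{such that}\qquad t_{i_a}\in V(K_a).
  \]
  If some $V(K_a)$ avoids $S$, then both players accept the certificate $(u,v,V(K_a))$ of type~\ref{cert:A}.

  Assume now that every $V(K_a)$ meets~$S$. For $0<a<q$, let $R_a$ be the largest piece of $V(K_a)$ which contains $t_{i_a}$ and avoids~$S$. Its sibling contains a node $w_a\in S$, and $R_a$ is a shell of~$w_a$. Put $w_0:=t_0$ and $w_q:=t_\ell$.

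  Let $t_{j_a}$ be the node of the subpath which is closest to $w_a$ in~$T$, so that $j_0=0$ and $j_q=\ell$. Take the largest $a<q$ with $j_a\le i_a$. If $a+1<q$, then $j_{a+1}>i_{a+1}$; if $a+1=q$, then $j_{a+1}=i_{a+1}>i_a$. In both cases,
  \[
    j_a\le i_a\le i_{a+1}\le j_{a+1}\qquad\text{and}\qquad j_a<j_{a+1}.
  \]
  Therefore the $w_a$--$w_{a+1}$ path in $T$ contains both $t_{i_a}$ and $t_{i_{a+1}}$. If $a>0$, both players accept $(w_a,w_{a+1},R_a)$. If $a=0$, they accept $(w_1,w_0,R_1)$. These certificates are of type~\ref{cert:B}.
\end{proof}

Theorem~\ref{thm:upper} follows.

\section{A Hard Distribution}\label{sec:dist}
Let $b$ be a large integer, and set
\[
  p:=2^b,\qquad c:=100b,\qquad k:=\lfloor p/c^3\rfloor,\qquad L:=4c+2,\qquad d:=2c+1,\qquad \Sigma:=\mathbb F_2^b .
\]
We write $[c]:=\{1,\dots,c\}$. We construct a graph $G_b$ with $\Theta(c^4p^2)$ edges, and random inputs which fall into any given $1$-rectangle with probability $O(c^7/p^3)$.

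Here is the idea. Alice's set consists of two hubs joined by $c$ bundles of $k$ routes each. Every bundle narrows to a single path at one place, and Bob's tree cuts it there. His tree joins the two hubs along a different route~$Q$. Since the bundles are narrow at different places, Alice's set is wide all along the way, and telling $Q$ from her routes will cost a factor of about~$k$. Moreover, Bob's tree contains connected sets which look like Alice's for many other pairs of hubs. This forces a rectangle to nearly determine the two hubs, at a further cost of about~$p^2$.

\subsubsection*{The Graph}
A \textit{butterfly} has nodes $(t,x)$, where $t\in\{0,\dots,b\}$ is the \textit{level} and $x\in\Sigma$. The nodes $(t-1,x)$ and $(t,x')$ are adjacent if $x,x'$ differ at most in bit~$t$. We call $(0,x)$ \textit{input} $x$ and $(b,x)$ \textit{output}~$x$. The \textit{crossing} from input $x$ to output $x'$ is the path whose node at level $t$ has the first $t$ bits of $x'$ and the last $b-t$ bits of~$x$. We will use the following uniqueness property.
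\begin{enumerate}[label=(U),nosep]
\item\label{U} Two crossings from the same input which meet in a node coincide up to that node. Two crossings to the same output which meet in a node coincide from that node on.
\end{enumerate}

The \textit{network} $N$ has \textit{stages} $1,\dots,L$, each consisting of $p$ butterflies indexed by~$\Sigma$. For $\ell<L$, output $y'$ of butterfly $y$ in stage $\ell$ is adjacent to input $y$ of butterfly $y'$ in stage $\ell+1$. For each $i\in\Sigma$, there is a \textit{left hub} $i$, adjacent to input $i$ of every butterfly in stage~$1$. For each $j\in\Sigma$, there is a \textit{right hub} $j$, adjacent to output $j$ of every butterfly in stage~$L$. Stages $1$ and $L$ are \textit{outer}, the others \textit{inner}. A \textit{cell} is a pair $(i,j)$ of a left and a right hub.

A \textit{word} in the cell $(i,j)$ is a sequence $(y_0,\dots,y_{L+1})$ over $\Sigma$ with $y_0=i$ and $y_{L+1}=j$. Its \textit{route} is the path between these hubs which, in stage $\ell$, crosses butterfly $y_\ell$ from input $y_{\ell-1}$ to output $y_{\ell+1}$. For a uniformly random word in a cell, the node visited at a given level of an inner stage is uniform among the $p^2$ nodes of that level.

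The graph $G_b$ has $d$ \textit{copies} $(v,1),\dots,(v,d)$ of each node $v$ of~$N$. For each edge $vv'$ of $N$, all copies of $v$ are adjacent to all copies of~$v'$. This graph is connected and has $\Theta(d^2Lbp^2)=\Theta(c^4p^2)$ edges. A \textit{section} is a map which chooses one copy of each node. Every section embeds $N$ in~$G_b$.

\subsubsection*{Hourglasses}
To each \textit{slot} $s\in[c]$ we assign the four positions $W_s:=\{4s-2,\dots,4s+1\}$. An \textit{$s$-hourglass} in a cell is a sequence of $k$ words in that cell which agree on~$W_s$. Their routes coincide in stages $4s-1$ and~$4s$. In set-theoretic expressions, an hourglass stands for the set of nodes on its routes. A \textit{random} $s$-hourglass is obtained by choosing the common letters on $W_s$, and all remaining letters in positions $1,\dots,L$ of the $k$ words, independently and uniformly.

For $s\in[c]$ and $r\in\{0,\dots,c\}$, choose independent random $s$-hourglasses $H_{s,r}$ in the cell $(0,0)$. We call them \textit{templates}. Each template has a \textit{translate} $H^{ij}_{s,r}$ in each cell $(i,j)$, obtained by changing all its words as follows.
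\begin{itemize}[nosep]
\item If $r\ge1$, add $i$ to the letters in positions $\le4s-1$, and $j$ to those in positions $\ge4s$.
\item If $r=0$, add $i$ to the letters in positions $\le4s-2$, and $j$ to those in positions $\ge4s+1$. We call $H^{ij}_{s,0}$ a \textit{link}.
\end{itemize}
Within any fixed cell, the translates are independent random hourglasses. A cell is \textit{clean} if its $c(c+1)$ translates are pairwise disjoint in the inner stages.

The \textit{left half} of a translate consists of its left hub and its nodes in those stages $\ell$ for which the rule adds $i$ at position~$\ell$. The \textit{right half} is defined in the same way with~$j$. A link also has a \textit{middle}, which is a single path through stages $4s-1$ and~$4s$.

\subsubsection*{Placing the Hourglasses}
We group the nodes of the translates into the following sets, called \textit{parts}.
\begin{itemize}[nosep]
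\item Each hub has a \textit{root part}. It consists of the hub and the outer-stage nodes of all halves at this hub.
\item Each hub has a \textit{branch part} for each template. It consists of the inner-stage nodes of all halves at this hub which come from that template.
\item Each slot $s$ has a \textit{center}, the union of the middles of all links $H^{ij}_{s,0}$.
\end{itemize}
The \textit{load} of a node of $N$ is the number of parts which contain it.

For each node $v$ of $N$, choose an independent uniform permutation $\pi_v$ of~$[d]$. Call $(v,\pi_v(d))$ the \textit{spare} copy of~$v$. If all loads are at most $2c$, number the parts containing $v$ as $1,2,\dots$ by a fixed rule, and give the copy $(v,\pi_v(a))$ to part number~$a$. This places the parts disjointly in $G_b$, without using spare copies.

Each cell $(i,j)$ gets a section $\sigma_{ij}$. Suppose that all loads are at most $2c$ and that the cell is clean. Every translate in this cell contributes each of its nodes $v$ to one part, and by cleanness, all translates in the cell which contain $v$ contribute it to the same part. Let $\sigma_{ij}(v)$ be the copy given to that part, and let $\sigma_{ij}$ choose the spare copy of all other nodes. If some load exceeds $2c$, or if the cell is not clean, let $\sigma_{ij}$ choose spare copies throughout.

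In every case, $\sigma_{ij}(v)=(v,\pi_v(a_v))$ with numbers $a_v$ which are determined by the cell and the templates. Consequently,
\begin{equation}\label{eq:indep}
  \text{for each fixed cell, $\sigma_{ij}$ is a uniformly random section, independent of the templates.}
\end{equation}

\subsubsection*{The Inputs}
Choose the \textit{active cell} $(I,J)$ uniformly, independently of the templates and the permutations. Given $(I,J)$, make the following three choices independently of one another and of everything else.
\begin{enumerate}[label=(\arabic*),nosep]
\item Choose $r_1,\dots,r_c\in[c]$ independently and uniformly.
\item Choose a uniform word $Q$ in the active cell. Given $Q$, choose independently for each slot $s$ a random $s$-hourglass $F_s$ in that cell, conditioned on its first word being~$Q$.
\item For each slot, toss a fair coin to decide whether the left hub $I$ or the right hub $J$ is \textit{attached} to it. Attach each of the other $2p-2$ hubs to one uniformly random slot. All these choices are independent.
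\end{enumerate}
Alice's set is
\[
  S:=\sigma_{IJ}\Bigl(\,\bigcup_{s\in[c]}H^{IJ}_{s,r_s}\Bigr).
\]
It is a union of paths between two nodes, and belongs to~$\Sets$.

Call the outcome \textit{valid} if all loads are at most $2c$, the active cell is clean, and, in the inner stages, the $F_s$ avoid all translates in the active cell and meet one another only on the route of~$Q$.

\begin{lemma}\label{lem:valid}
  For large $b$, the outcome is valid with probability at least $1/2$.
\end{lemma}
\begin{proof}
  Hubs have load~$1$. Consider a node $v$ in stage~$\ell$. At most $c+1$ templates have $\ell\in W_s$. All words of such a template have the same letter at position~$\ell$, so the butterfly containing $v$ determines what was added to this letter. Hence each of these templates contributes $v$ to at most one part.

  Now take a word $y$ of any other template. Translation adds the same hub name $z$ at the positions $\ell-1,\ell,\ell+1$. Let $v$ be the node $(t,x)$ of butterfly $x'$. Given $y_{\ell-1}$ and $y_{\ell+1}$, exactly one value of $z$ makes the crossing pass through $(t,x)$, and the route then contains $v$ only if $y_\ell+z=x'$. The letters $y_\ell$ of these words are independent and uniform, also given the letters at all other positions. So these words contribute $v$ independently, each with probability $1/p$ and to at most one part. There are at most $kc(c+1)\le p$ of them. The probability that $c$ or more contribute is therefore at most $\binom pc p^{-c}\le1/c!$. As $N$ has $O(c^2p^2)$ nodes, all loads are at most $2c$ with probability $1-o(1)$.

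  For the other conditions, consider the $kc(c+2)$ words of the translates in the active cell and of the~$F_s$. Take two of them from different hourglasses, excluding pairs made of the first word of some $F_s$ and a word of some~$F_{s'}$. Such a pair is independent and uniform in the active cell; for words of $F_s$ and $F_{s'}$, this holds because $W_s\cap W_{s'}=\emptyset$. It suffices that no such pair meets in one of the $4c(b+1)$ inner levels. This fails with probability at most
  \[
    \tfrac12\bigl(kc(c+2)\bigr)^2\cdot4c(b+1)\cdot p^{-2}\le\tfrac1{50}+o(1).\qedhere
  \]
\end{proof}

For a valid outcome, we build Bob's tree in four steps. Parts are now identified with their placed copies.

\smallskip\noindent\textit{Step 1: hub trees.}
For each node of a root or branch part, other than the hub, choose a route which contributes the node to that part. Join the node to its \textit{parent}, the next node toward the hub on this route, taken in the same part or in the hub's root part. The parts of each hub now form a tree.

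Every half of a translate is closed under taking parents. Consider left halves at hub~$i$. In stage~$1$, all routes from this hub enter their butterflies through input $i$, so the parent is unique by~\ref{U}. In the later stages of the left half, the routes of $H^{ij}_{s,r}$ do not depend on~$j$, except in stage $4s-1$ when $r\ge1$. There, all routes for all $j$ enter the same butterfly through the same input, so the parent is again unique. Right halves are symmetric.

\smallskip\noindent\textit{Step 2: centers.}
In each center, take the edges of all middles. These consist of crossings to one output of a butterfly, one edge, and crossings from one input of another butterfly. By~\ref{U}, they form a tree.

\smallskip\noindent\textit{Step 3: the route $Q$ and the $F_s$.}
Add the image under $\sigma_{IJ}$ of the route of~$Q$. By validity and~\ref{U}, it consists of a path in the tree of $I$, a path of spare copies, and a path in the tree of~$J$. Give each remaining spare node of a set $\sigma_{IJ}(F_s)$ one parent, the next node along the image of a route of~$F_s$. Go toward $I$ if the node lies before stage $4s-1$, and toward $J$ if it lies after stage~$4s$.

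A node off $Q$ which $F_s$ shares with another $F_{s'}$, or with a translate in the active cell, lies in an outer stage, where the parent is unique. So this step is consistent and creates no cycle, and it makes every $\sigma_{IJ}(F_s)$ connected.

\smallskip\noindent\textit{Step 4: attachments.}
All links of slot $s$ at a given hub use the same edge between their half at this hub and the center of~$s$. Add this edge if the hub is attached to~$s$.

\smallskip
The result is a tree: the trees of $I$ and $J$ are joined by one path, each center hangs from one of them, and every other hub tree hangs from one center. Extend it by a fixed rule to a spanning tree $T$ of~$G_b$. The coarse shape of $T$, with two joined hubs among which the rest is divided at random, is a relative of the double brooms of~\cite{PP}.

A \textit{completion} of an $s$-hourglass $H$ in the cell $(i,j)$ is a set of the form
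\[
  \sigma_{ij}\Bigl(H\cup\bigcup_{s'\ne s}H^{ij}_{s',\rho_{s'}}\Bigr),\qquad \rho_{s'}\in[c].
\]

\begin{lemma}\label{lem:structure}
  For a valid outcome, $T[S]$ is disconnected, whereas the following sets are connected in~$T$:
  \begin{enumerate}[label=(\alph*),nosep]
  \item every completion of an $F_s$;
  \item every completion of a link $H^{ij}_{s,0}$, if $(i,j)$ is clean and both its hubs are attached to~$s$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The set $S$ contains the two active hubs. The path between them in $T$ is the image of the route of $Q$, whose inner-stage nodes are not in~$S$.

  The image of $F_s$ is connected by Step~3, and the image of a link as in~(b) is connected by Steps~1, 2 and~4. In either case, this image contains both hubs of the cell. Every other node of a completion lies in a half of a translate, and is joined to a hub within that half by Step~1.
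\end{proof}

\section{Proof of Hardness}\label{sec:hard}
Fix a $1$-rectangle $\cA\times\cB$ of $f_{G_b}$, and let $\eps:=e^{-c/32}\le p^{-4}$. Probabilities refer to the experiment of Section~\ref{sec:dist}, \textsl{without} conditioning on validity. We use Hoeffding's inequality~\cite{Hoeffding}: a sum of $c$ independent $[0,1]$-valued variables deviates from its mean by at least $\gamma c$ in a given direction with probability at most $e^{-2\gamma^2c}$.

Call an $s$-hourglass in a cell \textit{live} if it has a completion in~$\cA$. The set of live $s$-hourglasses is determined by the section of the cell and by the templates $H_{s',r}$ with $s'\ne s$ and $r\ge1$. Let $\lambda_s$ be the fraction of all $s$-hourglasses in the cell which are live. The cell is \textit{rich} if $\sum_s\lambda_s\ge c/4$.

We first show that, up to a negligible error, Alice's set belongs to $\cA$ only if the active cell is rich.

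\begin{lemma}\label{lem:rich}
  Each of the following events has probability $O(\eps)$:
  \begin{enumerate}[label=(\alph*),nosep]
  \item $S\in\cA$, but the active cell is not rich;
  \item the active cell is rich, but fewer than $c/8$ of its links are live.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Condition on $(I,J)$ and $\sigma_{IJ}$. By~\eqref{eq:indep}, the translates in the active cell are still independent random hourglasses.

  (a) Call a slot $s$ \textit{misleading} if $\lambda_s<1/2$ but more than $3c/4$ of $H^{IJ}_{s,1},\dots,H^{IJ}_{s,c}$ are live. Given the templates of the other slots, these $c$ hourglasses are live independently, each with probability~$\lambda_s$. Hence a misleading slot exists with probability at most $ce^{-c/8}$.

  Now fix templates for which no slot is misleading and the cell is not rich. More than $c/2$ slots have $\lambda_s<1/2$. If $S\in\cA$, then every $H^{IJ}_{s,r_s}$ is live, because $S$ is a completion of it. Over the independent choices of the $r_s$, this has probability at most $(3/4)^{c/2}$.

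  (b) Condition also on the templates with $r\ge1$. The links are then live independently, with probabilities $\lambda_1,\dots,\lambda_c$. Apply Hoeffding's inequality with $\gamma=1/8$.
\end{proof}

The next lemma supplies the factor~$k$. It says that prescribing one route has little influence on whether an hourglass is live.

\begin{lemma}[Hourglass Lemma]\label{lem:hour}
  Fix the templates, the permutations and the active cell, and suppose that this cell is rich. Then the probability that none of $F_1,\dots,F_c$ is live is at most $64/k+2\eps$.
\end{lemma}
\begin{proof}
  Let $X_s$ be the indicator of the event that $F_s$ is live, and let $Z_s$ be the restriction of $Q$ to~$W_s$. Put
  \[
    g_s(Q):=\Ex(X_s\mid Q),\qquad \bar g_s:=\Ex(X_s\mid Z_s).
  \]
  On its own, $F_s$ is a random $s$-hourglass, so $\Ex\bar g_s=\lambda_s$. The $Z_s$ are independent, so $\sum_s\bar g_s\ge c/8$ except with probability~$\eps$.

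  We compare $g_s$ with $\bar g_s$ by the standard projection argument for symmetric statistics. Given $Z_s$, the words $Y_1=Q,Y_2,\dots,Y_k$ of $F_s$ are independent and identically distributed, and $X_s$ is a symmetric function of them. Hence the variables $D_a:=g_s(Y_a)-\bar g_s$ are pairwise orthogonal, and $\Ex\bigl((X_s-\bar g_s)D_a\bigr)=\Ex D_a^2=\Ex D_1^2$ for every~$a$. It follows that
  \[
    0\le\Ex\Bigl(X_s-\bar g_s-\sum_{a=1}^kD_a\Bigr)^2=\Ex(X_s-\bar g_s)^2-k\Ex D_1^2\le\frac14-k\Ex D_1^2 .
  \]
  So $g_s(Q)-\bar g_s$ has $L^2$-norm at most $1/(2\sqrt k)$, and the sum of these differences over all slots has $L^2$-norm at most $c/(2\sqrt k)$. By Chebyshev's inequality, this sum exceeds $c/16$ in absolute value with probability at most $64/k$.

  Thus $\sum_sg_s(Q)\ge c/16$, except with probability $64/k+\eps$. Given such a $Q$, the $F_s$ are independent, and none of them is live with probability $\prod_s(1-g_s(Q))\le e^{-c/16}\le\eps$.
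\end{proof}

The factor $p^2$ comes from the attachments. Let $\cM$ be the set of cells which are clean, are rich, and have at least $c/8$ live links. It depends only on the templates and the permutations. Call a cell of $\cM$ \textit{closed} if both its hubs are attached to some slot whose link in this cell is live.

\begin{lemma}\label{lem:closed}
  Fix the templates and the permutations. The probability that $(I,J)\in\cM$ and no cell of $\cM$ is closed is at most $c^4/p^2+O(\eps)$.
\end{lemma}
\begin{proof}
  View $\cM$ as a bipartite graph on the hubs. Suppose first that it has a matching of size~$c^2$. For every choice of $(I,J)$, at least $c^2-2$ cells of the matching avoid both active hubs. These are closed independently, each with probability at least $(c/8)/c^2$. So none is closed with probability $O(e^{-c/8})$.

  Otherwise, by K\H{o}nig's theorem, fewer than $c^2$ hubs meet all cells of~$\cM$. Then at most $c^4$ cells of $\cM$ have both hubs of degree at most~$c^2$, and the active cell is one of them with probability at most $c^4/p^2$.

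  Condition on any other active cell in $\cM$. By symmetry, assume that $I$ has degree greater than $c^2$, and take $c^2$ cells $(I,j)\in\cM$ with $j\ne J$. Except with probability $c^22^{-c/8}$, each of them has a live link in a slot to which $I$ is attached. Given such coin tosses, these cells are closed independently, each with probability at least~$1/c$. So none is closed with probability at most $c^22^{-c/8}+e^{-c}=O(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Suppose that the outcome is valid and $(S,T)\in\cA\times\cB$. No member of $\cA$ is connected in~$T$. By Lemma~\ref{lem:structure}, no $F_s$ is live and no cell of $\cM$ is closed. Moreover, $(I,J)\in\cM$ unless one of the two events of Lemma~\ref{lem:rich} occurs.

  Given the templates, the permutations and the active cell, the $F_s$ are independent of the attachments. Therefore the bounds of Lemmas~\ref{lem:hour} and~\ref{lem:closed} multiply:
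  \[
    \Pr\bigl(\text{valid and }(S,T)\in\cA\times\cB\bigr)
    \le O(\eps)+\Bigl(\frac{64}k+2\eps\Bigr)\Bigl(\frac{c^4}{p^2}+O(\eps)\Bigr)
    =O\Bigl(\frac{c^7}{p^3}\Bigr).
  \]
  The implied constant does not depend on the rectangle. By Lemmas~\ref{lem:valid} and~\ref{lem:structure} and by~\eqref{eq:dual}, we get $\rc^*(G_b)=\Omega(p^3/c^7)$.

  Given a large $m$, take the largest $b$ with $3\abs{E(G_b)}\le m$. Then $m=\Theta(c^4p^2)$ and $c=\Theta(\log m)$. Replace each node of $G_b$ by a path with one node for each incident edge, and subdivide edges until there are exactly $m$ of them. The resulting graph $G$ is connected, has maximum degree at most~$3$, and has $G_b$ as a minor. By Lemma~\ref{lem:minor},
  \[
    \rc^*(G)=\Omega(p^3/c^7)=\Omega\bigl(m^{3/2}/\log^{13}m\bigr).\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
  The upper bound follows from Theorem~\ref{thm:upper}, as $m\le\Delta n/2$. For the lower bound, we use a theorem of Chuzhoy and Nimavat~\cite[Theorem~1.1]{CN}, found independently by Krivelevich and Nenadov (see~\cite[Section~8.1]{Krivelevich}). It gives a constant $\gamma=\gamma(\alpha,\Delta)>0$ such that every $\alpha$-expander with $n$ nodes and maximum degree at most $\Delta$ contains, as a minor, every graph $H$ with $\abs{V(H)}+\abs{E(H)}\le\gamma n/\log n$. Take for $H$ a graph from Theorem~\ref{thm:lower} with $\Theta(n/\log n)$ edges. Lemma~\ref{lem:minor} gives $\rc^*(G)=\Omega(n^{3/2}/\log^{29/2}n)$.
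\end{proof}

\section{Conclusions}\label{sec:concl}
The closeness of the rectangle covering number to the dimension does not extend from complete graphs to all graphs. On bounded-degree expanders, the covering number is $m^{3/2}$ up to polylogarithmic factors, and no graph does substantially better. In particular, a lower bound of $m^{3/2+\delta}$, with fixed $\delta>0$, for the extension complexity of a family of Spanning Tree polytopes cannot come from rectangle coverings.

Two questions remain open. The first is the correct power of the logarithm; we have not tried to optimize the exponent~$13$. The second concerns intermediate densities. Theorem~\ref{thm:upper}, together with~\cite{KT} and Lemma~\ref{lem:minor}, gives
\[
  \rc(G)=O\bigl(\min\{(m\log m)^{3/2},\ n^2\log n\}\bigr).
\]
Up to polylogarithmic factors, this is attained by bounded-degree expanders and by complete graphs. We do not know whether it is attained near $m=n^{4/3}$, where the two terms meet.

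\end{document}
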